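\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\begin{center}
{\Large Admissibility Singles Out Quasi-Bayes\\ Among Functions of the GMM Objective}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\centerline{Abstract}
{\noindent\small
This paper asks which functions of the GMM objective are admissible estimators in the weak-identification limit experiment, under squared error loss and with no bound on identification strength. On a finite parameter space, a function of the continuously updated objective is admissible for every number of moments and every covariance if and only if it is a quasi-Bayes posterior mean with learning rate in $[0,1]$. Necessity extends to continuous functions of the objective on compact parameter spaces. Quasi-Bayes is also forced within a single generic model with a finite parameter space and at least two moments, when the target has affinely independent values and the estimator excludes no parameter value in advance. In that setting, any fixed weighting that is not pointwise proportional to the inverse variance leaves only constant estimators. For the same targets, bagged GMM is inadmissible under every nonsingular covariance.

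\noindent Keywords: Complete Class, Weak Identification, Quasi-Bayes, Bagging\\
JEL Codes: C11, C13, C44}

\section{Introduction}

Estimation in moment condition models usually starts from the GMM objective function $Q(\theta)$. A researcher can minimize it, penalize it, average over one of its level sets, or exponentiate it and integrate. Under strong identification many of these choices agree to first order, and efficiency theory is mainly about the weighting matrix (Hansen 1982). Under weak identification $Q$ remains random in the limit (Stock and Wright 2000), and the choices give different estimators with different risks.

Existing results assess particular choices. Andrews and Mikusheva (2022b) show that minimization is inadmissible when identification strength is bounded. Andrews and Mikusheva (2026) dispense with the bound for two-stage least squares. In the other direction, Andrews and Mikusheva (2022a) obtain the quasi-Bayes estimator of Chernozhukov and Hong (2003) as a limit of Bayes rules. They select the underlying priors by an invariance property, from within a class of Gaussian priors. These results do not say whether quasi-Bayes is one good way of using the objective among many. Nor do they settle whether quasi-Bayes and bagged GMM are admissible, a question posed in Andrews and Mikusheva (2022b).

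This paper characterizes the admissible ways of using the objective. Let the target be $r(\theta)$, let the loss be squared error, and leave identification strength unrestricted. Suppose a researcher wants one formula that maps the continuously updated objective to an estimate, and that is admissible whatever the number of moments and their covariance. I show that on a finite parameter space the solutions are, up to null sets, exactly
\begin{equation}\label{eq:QB}
\Psi_{\pi,\beta}(Q)=\frac{\int r(\theta)\exp\{-\beta Q(\theta)/2\}\,d\pi(\theta)}{\int\exp\{-\beta Q(\theta)/2\}\,d\pi(\theta)},
\end{equation}
with $\pi$ a probability distribution and $0\le\beta\le1$. The formula is only assumed to be measurable. The existence of a prior, the exponential weights, and the ceiling on the learning rate $\beta$ all follow from admissibility. The usual quasi-Bayes estimator, $\beta=1$, has the largest permitted learning rate. On a compact parameter space the same form is necessary for formulas that are continuous in $Q$.

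One might suspect that this conclusion comes from demanding one formula for many models. My second result fixes a single generic model, with $s$ parameter values and at least two moments, and lets the estimator be tailored to it. If the target has affinely independent values and no parameter value is excluded in advance, an admissible function of the objective must again have the form \eqref{eq:QB}, now with $0\le\beta\le s/(s-1)$. If the weighting matrix is not pointwise proportional to the inverse variance of the moments, it must be constant. This gives a weak-identification counterpart to Hansen's result on optimal weighting. My third result shows that, for the same targets, bagged GMM is inadmissible under every nonsingular covariance.

The main obstacle is that, without a bound on identification strength, limits of Bayes rules can be very irregular. Continuously updated GMM is itself such a limit. I therefore use the quantitative condition of Stein (1955), and deduce from it a restriction on where admissible estimators can jump. This restriction removes the irregular limits, and the remaining ones satisfy functional equations that can be solved.

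Exponential weights have been derived before from other premises. Bissiri et al.\ (2016) start from a prior and impose coherence axioms on updating. McAlinn and Takanashi (2026) use choice with a Kullback--Leibler penalty, and Polson and Zantedeschi (2025) prove a complete class theorem for entropy-regularized prediction. The only criterion here is frequentist risk. The functional equations below are relatives of those for homogeneous weighted means (Acz\'el and Dar\'oczy 1963) and for the Darmois--Skitovich theorem (Kagan et al.\ 1973). The bounds on $\beta$ are in the spirit of the transience argument of Brown (1971).

Section \ref{sec:setting} introduces the limit experiment. Section \ref{sec:adm} states the two uniqueness theorems. Section \ref{sec:alt} treats bagged GMM and the converse for quasi-Bayes. All proofs are in the appendix.

\section{Setting}\label{sec:setting}

Let $\Theta$ be a compact metric space with at least two points. In the limit experiment of Andrews and Mikusheva (2022a) one observes an $\R^k$-valued Gaussian process $g\sim\mathcal{GP}(m,\Sigma)$ on $\Theta$. The covariance $\Sigma$ is known, and the unknown mean satisfies $m(\theta^*)=0$ at the true value $\theta^*$. I use only finite-dimensional experiments, which I call \emph{models}. They can be written as
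\[
g(\theta)=A(\theta)X,\qquad X\sim N(\mu,I_d),
\]
where $A(\cdot)$ is a known Borel function whose values are $k\times d$ matrices of rank $k$, and $X$ can be recovered from $g$. Put $V_\theta=\ker A(\theta)$ and $U_\theta=V_\theta^\perp$. The parameter space is
\[
\Gamma=\{(\theta^*,\mu):\theta^*\in\Theta,\ \mu\in V_{\theta^*}\},
\]
with no bound on $\mu$. The continuously updated objective is
\[
Q(\theta)=g(\theta)'\Sigma(\theta,\theta)^{-1}g(\theta)=\operatorname{dist}(X,V_\theta)^2 .
\]
For other nonrandom positive definite weights $\Xi(\theta)$, write $Q_\Xi(\theta)=g(\theta)'\Xi(\theta)g(\theta)$.

The target is $r(\theta^*)$ for a continuous $r:\Theta\to\R^p$. An estimator $\delta(X)$ takes values in a compact convex set $\mathcal A\supseteq r(\Theta)$ and has risk $\mathbb E_\mu\|\delta(X)-r(\theta^*)\|^2$. It is \emph{admissible} if no estimator has weakly smaller risk on all of $\Gamma$ and strictly smaller risk somewhere. ``Almost everywhere'' (a.e.) refers to Lebesgue measure.

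\begin{definition}
A step model is a model in which $A(\theta)$ is constant on each cell of a finite Borel partition $\Theta_1,\dots,\Theta_s$ of $\Theta$, with $s\ge2$. The subspaces for cell $j$ are denoted $V_j$ and $U_j$.
\end{definition}

\paragraph{Special Case: Finite $\Theta$}
If $\Theta=\{\theta_1,\dots,\theta_s\}$, every model is a step model. Write $g_j=g(\theta_j)$ and $\Sigma_{ij}=\Sigma(\theta_i,\theta_j)$. When the $sk\times sk$ matrix $\Sigma$ is nonsingular, $g$ can replace $X$ as the coordinate. Then $U_j$ consists of the vectors $(\Sigma_{1j}a,\dots,\Sigma_{sj}a)$ with $a\in\R^k$. $\Box$

\paragraph{Special Case: Line Models}
Given a partition with $s$ cells, take linearly independent unit vectors $u_1,\dots,u_s\in\R^{s+1}$, and let $V_j$ be the line spanned by $u_j$. This defines a step model with $k=s$ moments. Its objective equals $\|X\|^2-x_j^2$ on $\Theta_j$, where $x_j=u_j'X$. $\Box$

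\section{Admissibility}\label{sec:adm}

I begin with two facts about all admissible estimators in a step model. For a finitely supported measure $\lambda_n$ on $\Gamma$, define
\[
F_{nj}(x)=\int_{\{\theta\in\Theta_j\}}e^{\mu'x-\|\mu\|^2/2}\,d\lambda_n,\qquad
G_{nj}(x)=\int_{\{\theta\in\Theta_j\}}r(\theta)\,e^{\mu'x-\|\mu\|^2/2}\,d\lambda_n .
\]
Let $F_n=\sum_jF_{nj}$ and $G_n=\sum_jG_{nj}$, so that the Bayes rule is $G_n/F_n$. Both $F_{nj}$ and $G_{nj}$ are invariant under translation by $U_j$. The function $F_n$ is log-convex, as is each nonzero $F_{nj}$. Let $\varphi$ be the $N(0,I_d)$ density. The first fact is a version of the necessary condition of Stein (1955).

\begin{lemma}\label{lem:stein}
If $\delta$ is admissible in a step model, there are measures $\lambda_n$ with $F_n\ge1$ and
\begin{equation}\label{eq:stein}
\int\|\delta-G_n/F_n\|^2F_n\,\varphi\le4^{-n}.
\end{equation}
In particular $G_n/F_n\to\delta$ a.e. If $\delta$ is even, one can also take all $F_{nj}$ and $G_{nj}$ even and $F_n(0)=1$.
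\end{lemma}

Say that a real function on a line \emph{jumps} at a point if, after modification on a null set, it has two different one-sided limits there. The second fact takes the place of the continuity theorem of Andrews and Mikusheva (2022b), which requires bounded identification strength.

\begin{lemma}\label{lem:jump}
Let $\delta$ be admissible in a step model, let $\ell:\R^p\to\R$ be affine, and let $v\ne0$. There are Borel null sets $N_1,\dots,N_s\subset\R^d$, with $N_j+U_j=N_j$, such that on almost every line parallel to $v$ all jumps of $\ell(\delta)$ lie in $\bigcup_jN_j$.
\end{lemma}

\subsection{One Formula for All Models}

\begin{definition}
A formula is a map $\Psi$ from the bounded Borel functions $Q:\Theta\to[0,\infty)$ to $\mathcal A$ that is Borel measurable for the supremum norm. It is admissible in a model if $\Psi(Q)$ is an admissible estimator there, with $Q$ the continuously updated objective.
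\end{definition}

A formula may depend in any way on $\Theta$, on $r$, and on the researcher's beliefs. It sees the model and the data only through $Q$.

\begin{theorem}\label{thm:all}
Suppose that $\Psi$ is admissible in every line model.
\begin{enumerate}
\item[(a)] If $\Theta$ is finite, there are a probability $\pi$ on $\Theta$ and $\beta\in[0,1]$ such that $\Psi(Q)=\Psi_{\pi,\beta}(Q)$ for almost every $Q\in[0,\infty)^\Theta$.
\item[(b)] If $\Theta$ is any compact metric space and $\Psi$ is continuous in the supremum norm, there are a Borel probability $\pi$ and $\beta\in[0,1]$ such that $\Psi(Q)=\Psi_{\pi,\beta}(Q)$ for every continuous $Q$.
\end{enumerate}
\end{theorem}

The theorem applies to any single target, including a scalar parameter $r(\theta)=\theta$. Since \eqref{eq:QB} is continuous, part (a) excludes every formula that takes finitely many values and is not a.e.\ constant. This covers the minimizer of $Q$, penalized minimizers, quasi-posterior medians, and averages of $r$ over a level set of $Q$. Smoothness is no protection either. Any formula that is not a.e.\ equal to \eqref{eq:QB} for some $\pi$ and some $\beta\in[0,1]$ is dominated in some model.

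\subsection{A Single Model}

Line models have as many moments as cells, and their covariance is singular. The next result fixes the number of moments and one nonsingular covariance. In exchange, it asks more of the target.

\begin{definition}
For $\Theta=\{\theta_1,\dots,\theta_s\}$, the target is rich if $r(\theta_1),\dots,r(\theta_s)$ are affinely independent. An estimator with values in their convex hull is then $\sum_jw_j\,r(\theta_j)$ for unique data-dependent probabilities $w_j$. It has full support if each $w_j$ is positive with positive probability.
\end{definition}

For scalar $\theta$, the vector of indicators $1\{\theta\le t\}$, $t\in\Theta$, is a rich target. GMM, bagged GMM and quasi-Bayes each produce a distribution on $\Theta$ and report the mean of $r$ under it. A procedure of this kind can be admissible for all targets only if it is admissible for a rich one.

\begin{theorem}\label{thm:one}
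Let $\Theta$ have $s\ge2$ points and let $k\ge2$. Fix positive definite matrices $\Sigma_{jj}$ and $\Xi(\theta_j)$. For almost every choice of the blocks $\Sigma_{ij}$, $i<j$, that makes $\Sigma$ positive definite, the following holds. Let $\delta$ be an admissible estimator of a rich target that has full support and is a measurable function of $Q_\Xi$.
\begin{enumerate}
\item[(a)] If each $\Xi(\theta_j)$ is a multiple of $\Sigma_{jj}^{-1}$, then $\delta=\Psi_{\pi,\beta}(Q)$ a.e., for some $\pi$ and some $\beta\in[0,s/(s-1)]$.
\item[(b)] Otherwise $\delta$ is a.e.\ constant.
\end{enumerate}
\end{theorem}

Some covariances must be excluded. If the $g_j$ are independent, for example, Gaussian priors whose variances differ across $j$ give admissible estimators with a different learning rate at each $\theta_j$. Theorem \ref{thm:one} does not determine which rates in $(1,s/(s-1)]$ are admissible in a given model. This interval shrinks to nothing as the number of parameter values grows. Neither theorem constructs dominating estimators.

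\section{Alternative Estimators}\label{sec:alt}

\subsection{Bagged GMM}

Let $\hat\theta(g)$ minimize $Q_\Xi$, and let $\zeta\sim\mathcal{GP}(0,\Sigma)$ be independent of $g$. The bagged GMM estimator of Andrews and Mikusheva (2022b) is
\[
\delta^B_\tau(g)=\mathbb E\big[r(\hat\theta(g+\tau\zeta))\,\big|\,g\big],
\]
where $\tau=1$ corresponds to the usual bootstrap. They show that it is Lipschitz in finite-dimensional experiments. It is generally not a function of the objective alone, so it requires a separate argument.

\begin{theorem}\label{thm:bag}
Let $\Theta$ be finite, $\Sigma$ nonsingular, and the target rich. For every $k\ge1$, every $\Xi$ and every $\tau>0$, the estimator $\delta^B_\tau$ is inadmissible. It remains inadmissible if $\Gamma$ is replaced by any nonempty subset.
\end{theorem}

\subsection{Quasi-Bayes}

The formulas left by Theorem \ref{thm:all} are in fact admissible. For $\beta<1$ they are Bayes rules for Gaussian priors of the kind used by Andrews and Mikusheva (2022a). For $\beta=1$ I use the method of Blyth (1951).

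\begin{proposition}\label{prop:QB}
For every Borel probability $\pi$, the formula $\Psi_{\pi,\beta}$ is admissible in every model if $0\le\beta<1$, and in every step model if $\beta=1$.
\end{proposition}

Together with Theorem \ref{thm:all}(a), this gives the characterization announced in the introduction.

\begin{corollary}
For finite $\Theta$, a formula is admissible in every model if and only if, in every model, it yields an estimator a.e.\ equal to an admissible one, and in that case it agrees a.e.\ on $[0,\infty)^\Theta$ with some $\Psi_{\pi,\beta}$, $\beta\in[0,1]$. Each such $\Psi_{\pi,\beta}$ is admissible in every model. Thus, up to null sets of $[0,\infty)^\Theta$, these are exactly the formulas admissible in every model.
\end{corollary}

\section{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Acz\'el, J. and Z. Dar\'oczy (1963): ``\"Uber verallgemeinerte quasilineare Mittelwerte, die mit Gewichtsfunktionen gebildet sind,'' \emph{Publicationes Mathematicae Debrecen}, 10, 171-190.

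Ambrosio, L., N. Fusco, and D. Pallara (2000): \emph{Functions of Bounded Variation and Free Discontinuity Problems}, Oxford University Press.

Andrews, I. and A. Mikusheva (2022a): ``Optimal Decision Rules for Weak GMM,'' \emph{Econometrica}, 90(2), 715-748.

Andrews, I. and A. Mikusheva (2022b): ``GMM is Inadmissible Under Weak Identification,'' arXiv:2204.12462.

Andrews, I. and A. Mikusheva (2026): ``AI in Econometric Theory: An Example,'' arXiv:2610.35831.

Bissiri, P.G., C.C. Holmes, and S.G. Walker (2016): ``A General Framework for Updating Belief Distributions,'' \emph{Journal of the Royal Statistical Society B}, 78(5), 1103-1130.

Blyth, C.R. (1951): ``On Minimax Statistical Decision Procedures and Their Admissibility,'' \emph{Annals of Mathematical Statistics}, 22(1), 22-42.

Brown, L.D. (1971): ``Admissible Estimators, Recurrent Diffusions, and Insoluble Boundary Value Problems,'' \emph{Annals of Mathematical Statistics}, 42(3), 855-903.

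Chernozhukov, V. and H. Hong (2003): ``An MCMC Approach to Classical Estimation,'' \emph{Journal of Econometrics}, 115(2), 293-346.

Hansen, L.P. (1982): ``Large Sample Properties of Generalized Method of Moments Estimators,'' \emph{Econometrica}, 50(4), 1029-1054.

Kagan, A.M., Yu.V. Linnik, and C.R. Rao (1973): \emph{Characterization Problems in Mathematical Statistics}, Wiley.

McAlinn, K. and K. Takanashi (2026): ``When Is Generalized Bayes Bayesian? A Decision-Theoretic Characterization of Loss-Based Updating,'' arXiv:2602.01573.

Polson, N.G. and D. Zantedeschi (2025): ``Entropy-Regularized Inference: A Predictive Approach,'' arXiv:2512.21639.

Stein, C. (1955): ``A Necessary and Sufficient Condition for Admissibility,'' \emph{Annals of Mathematical Statistics}, 26(3), 518-522.

Stock, J.H. and J. Wright (2000): ``GMM with Weak Identification,'' \emph{Econometrica}, 68(5), 1055-1096.
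\par}

\appendix
\section{Proofs}

In inequalities, $C$ and $c$ denote positive constants that may change from line to line and never depend on $n$.

\paragraph{Proof of Lemma \ref{lem:stein}}
The estimators form a weakly compact convex subset of $L^2(\varphi)$. Each risk $R(\cdot,\gamma)$ is convex and norm-continuous on this set, hence weakly lower semicontinuous. Fix $\gamma_0=(\theta_0,0)$ and $\varepsilon=4^{-n}$. By admissibility, no $\tilde\delta$ satisfies
\[
R(\tilde\delta,\gamma)\le R(\delta,\gamma)-\varepsilon1\{\gamma=\gamma_0\}
\]
for all $\gamma\in\Gamma$. By compactness, none satisfies it on some finite set $\Gamma'\ni\gamma_0$. The vectors in $\R^{\Gamma'}$ that lie above some risk vector form a closed convex set. Strict separation gives weights $\lambda\ge0$ on $\Gamma'$ with
\[
\textstyle\sum_\gamma\lambda(\gamma)R(\tilde\delta,\gamma)>\sum_\gamma\lambda(\gamma)R(\delta,\gamma)-\varepsilon\lambda(\gamma_0)\quad\text{for all }\tilde\delta .
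\]
Taking $\tilde\delta=\delta$ shows $\lambda(\gamma_0)>0$. Rescale so that $\lambda(\gamma_0)=1$, which gives $F_n\ge1$. Taking $\tilde\delta=G_n/F_n$ gives \eqref{eq:stein}, and summing over $n$ gives a.e.\ convergence.

If $\delta$ is even, average $\lambda$ with its image under $\mu\mapsto-\mu$. This preserves \eqref{eq:stein}, because $\|\delta F-G\|^2/F$ is convex in $(F,G)$. Then divide by $F_n(0)\ge1$. An even convex function is smallest at zero, so still $F_n\ge1$. $\Box$

\paragraph{Proof of Lemma \ref{lem:jump}}
Replace $r$ and $\delta$ by $\ell(r)$ and $\ell(\delta)$. Then \eqref{eq:stein} holds up to a constant factor. Let $b=\sup|r|$, and let $H$ be one of the $2s$ functions $F_{nj}$ and $G_{nj}+bF_{nj}$. It is nonnegative, convex and $U_j$-invariant, and $1+H\le CF_n$. Let $B_{n,H}$ be the open set of $x$ such that
\[
|H(x+tv)-H(x)|>\frac{1+H(x)}{n}\quad\text{for some }|t|<\frac{2^{-n}}{1+H(x)} .
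\]
For such $x$ and $t$, the function $\psi=1/(1+H)$ satisfies
\[
|\psi(x+tv)-\psi(x)|\ge\frac{\psi(x)}{2n}\ge\frac{2^n|t|}{2n}.
\]
On each line parallel to $v$, $\psi$ is unimodal with values in $(0,1]$, so its derivative has $L^1$ norm at most $2$. By the Hardy--Littlewood maximal inequality, $B_{n,H}$ meets the line in a set of measure at most $Cn2^{-n}$.

Let $N_j$ be the set of points that, for infinitely many $n$, lie in $B_{n,H}$ for one of the two functions $H$ of cell $j$. It is $U_j$-invariant, and it is null by the Borel--Cantelli lemma and Fubini's theorem.

Multiply \eqref{eq:stein} by $2^n$ and sum over $n$. This shows that on almost every line parallel to $v$, the integral of $|\delta-G_n/F_n|^2F_n\varphi$ is $o(2^{-n})$. Let $x\notin\bigcup_jN_j$ lie on such a line. For large $n$, on the segment $\{x+tv:|t|<2^{-n}/(CF_n(x))\}$, both $F_n$ and $G_n$ vary by $O(F_n(x)/n)$. Thus on this segment $F_n\ge F_n(x)/2$ and $G_n/F_n$ varies by $O(1/n)$. If $\delta$ jumped at $x$, then $|\delta-G_n/F_n|$ would be bounded away from zero a.e.\ on one half of the segment. The integral would then be at least $c2^{-n}$, a contradiction. $\Box$

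\paragraph{Proof of Theorem \ref{thm:all}}
In Steps 1--3, fix a partition with $s\ge2$ cells, and identify objectives that are constant on cells with vectors $q\in[0,\infty)^s$. In a line model put $z_j=x_j^2/2$. The map $X\mapsto(z,\|X\|^2)$ is a local diffeomorphism wherever all $x_j\neq0$ and $X\notin\operatorname{span}(u_1,\dots,u_s)$. Hence null sets of $q$ have null preimages in $X$.

\medskip\noindent\emph{Step 1: Adding a constant to the objective has no effect.}
Given $q\in(0,\infty)^s$, take $b>\max_jq_j$ and an orthonormal basis $e_0,\dots,e_s$. Consider the line model with
\[
u_j=(1-q_j/b)^{1/2}e_0+(q_j/b)^{1/2}e_j .
\]
At $X=\sqrt b\,e_0$ the objective equals $q$, all $x_j$ are positive, and $(z,\|X\|^2)$ are local coordinates. By Lemma \ref{lem:stein}, the estimator $\Psi(\|X\|^2\one-2z)$ is a.e.\ a function of $(x_1,\dots,x_s)$ alone. So the distributional derivative of $\Psi$ in the direction $\one$ vanishes near $q$. As $q$ was arbitrary, there is a Borel function $E:\R^s\to\mathcal A$ with
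\[
E(z+t\one)=E(z)\ \text{ for all }z,t,\qquad \Psi(q)=E(-q/2)\ \text{ a.e.}
\]
In every line model the estimator therefore equals $E(z)$ a.e. In Steps 2 and 3 assume that $E$ is not a.e.\ constant.

\medskip\noindent\emph{Step 2: The approximating priors do not escape to infinity.}
In any line model, take the even version of Lemma \ref{lem:stein}, and write $F_{nj}=f_{nj}(z_j)$ and $G_{nj}=h_{nj}(z_j)$. Each $f_{nj}$ is a nonnegative combination of functions $\cosh(a\sqrt z)$, so its Taylor coefficients are nonnegative. Also $f_{nj}(0)\le1$. I claim that $\sup_nf_{nj}(z)<\infty$ for all $j$ and all $z\ge0$.

Suppose not. Along a subsequence there are a nonempty index set $T$ and a number $b>0$ such that $f_{nj}(b)\to\infty$ for $j\in T$, while the other $f_{nj}$ are locally bounded. Log-convexity in $x_j$ gives $\log f_{nj}(z')\ge(z'/z)^{1/2}\log f_{nj}(z)$ for $0<z<z'$. Hence
\begin{equation}\label{eq:ratio}
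f_{nj}(z')/f_{nj}(z)\to\infty\qquad(j\in T,\ b\le z<z').
\end{equation}
Let $O=(b,\infty)^s$. Pass to a further subsequence so that, for each rational $y\in O$, one index $j(y)\in T$ maximizes $f_{nj}(y_j)$ for all large $n$. Let $W_j$ be the set of $z\in O$ such that $z_j>y_j$ and $z_l<y_l$ for all $l\ne j$, for some rational $y\in O$ with $j(y)=j$.

The set $W_j$ is open. Within $O$ it is stable under raising $z_j$ and lowering the other coordinates. It is therefore connected, and it meets each coordinate line in an interval. The sets $W_j$ cover almost all of $O$. Indeed, approximating $z\in O$ by rationals shows that, for some $j$, $z+t(2e_j-\one)\in W_j$ for all small $t>0$. Each line in the direction $2e_j-\one$ contains at most one such $z$ outside $W_j$.

By \eqref{eq:ratio}, $f_{nj}(z_j)/F_n\to1$ on $W_j$. So a.e.\ on $W_j$ we have $E(z)=\lim_nh_{nj}(z_j)/f_{nj}(z_j)$, a function of $z_j$ alone. By translation invariance, $E$ is a.e.\ constant on $W_j$. Thus $E$ is a step function on almost every coordinate line in $O$. It is not a.e.\ constant on $O$, so for some $i$ a component of $E$ jumps on a set of lines of positive measure in the $z_i$ direction.

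Apply Lemma \ref{lem:jump} with $u_i'v=1$ and $u_l'v=0$ for $l\ne i$. Here each $N_l$ confines $x_l$ to a null subset of $\R$. So for all $z_{-i}$ outside a null set, the jumps occur at values of $z_i$ in a fixed null set $Z$. By Fubini's theorem, we can choose a jump point $z$ such that $z_{-i}+t\one$ avoids the exceptional set for almost all $t>0$. Every $z+t\one$ is also a jump point. Hence $z_i+t\in Z$ for almost all $t>0$, which is impossible. This proves the claim.

Since $|F_{nj}(x+\mathrm{i}y)|\le F_{nj}(x)$ and $\|G_{nj}(x+\mathrm{i}y)\|\le CF_{nj}(x)$, Montel's theorem now applies. Along a subsequence, $f_{nj}\to f_j$ and $h_{nj}\to h_j$ locally uniformly, with entire limits. The $f_j$ have nonnegative Taylor coefficients. For $z\ge0$ we have $h_j(z)\in f_j(z)\mathcal R_j$, where $\mathcal R_j$ is the closed convex hull of $r(\Theta_j)$. After a change on a null set, $E$ is analytic on $\R^s$, and on $(0,\infty)^s$
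\begin{equation}\label{eq:add}
E(z)F(z)=\sum_jh_j(z_j),\qquad F(z)=\sum_jf_j(z_j)\ge1 .
\end{equation}

\medskip\noindent\emph{Step 3: The weights are exponential.}
Let $e$ be a nonconstant component of $E$, and denote its partial derivatives by subscripts. For $l\ne j$, applying $\partial_l^2\partial_j$ to \eqref{eq:add} gives
\[
e_{llj}F+2e_{lj}f_l'+e_{ll}f_j'+e_jf_l''=0 .
\]
Choose $z\in(0,\infty)^s$ with $\nabla e(z)\ne0$. Since $\sum_je_j=0$, at least two of the $e_j(z)$ are nonzero. So for every $l$ the equation can be solved for $f_l''$, using a suitable $j$. The derivatives of $e$ are constant along $z+t\one$. Hence the functions $F(z+t\one)$ and $f_l'(z_l+t)$, $l=1,\dots,s$, solve a linear system of differential equations in $t$ with constant coefficients. Each $f_l$ is therefore a finite sum of polynomials times complex exponentials.

The series $\sum_mf_l^{(m)}(0)t^m$ is a rational function whose poles are the reciprocals of the nonzero exponents of $f_l$. Its coefficients are nonnegative. By Pringsheim's theorem, if there are nonzero exponents then one of largest modulus is real and positive, and all others have smaller real part. So either $f_l\equiv0$, or $f_l(t)\sim C_lt^{a_l}e^{b_lt}$ as $t\to\infty$, with $C_l>0$ and $b_l\ge0$. Consequently there are $\beta\ge0$ and a probability vector $(\pi_l)$ such that
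\[
\frac{f_l(z_l+t)}{\sum_jf_j(t)}\to\pi_le^{\beta z_l}\qquad(t\to\infty).
\]

Put $M(z)=\sum_l\pi_le^{\beta z_l}$. Evaluate \eqref{eq:add} at $z+t\one$, divide by $\sum_jf_j(t)$, and let $t\to\infty$. This shows that $EM$ is additive, say $EM=\sum_l\hat h_l(z_l)$. Translation invariance gives $\sum_l(\hat h_l'-\beta\hat h_l)=0$, so the summands are constants adding to zero. If $\beta=0$, then $E$ is affine and bounded, hence constant. So $\beta>0$, and $EM=\sum_l\rho_le^{\beta z_l}$ for some vectors $\rho_l$.

If $\pi_l=0$, boundedness of $E$ gives $\rho_l=0$. If $\pi_l>0$, then $f_l\to\infty$, and \eqref{eq:add} gives $r_l:=\rho_l/\pi_l=\lim_{z_l\to\infty}E(z)\in\mathcal R_l$. Thus
\begin{equation}\label{eq:cells}
E(z)=\frac{\sum_l\pi_lr_le^{\beta z_l}}{\sum_l\pi_le^{\beta z_l}},\qquad \beta>0,\quad r_l\in\mathcal R_l .
\end{equation}
The quantities $\beta$, $\pi_l$ and $\pi_lr_l$ are determined by $E$. Indeed $\partial_lE=\beta\pi_le^{\beta z_l}(r_l-E)/M$. So $\pi_l>0$ exactly when $E$ depends on $z_l$. For such $l$, $r_l$ is the limit above, and the identity determines $\beta\pi_le^{\beta z_l}/M$. Summing over $l$ gives $\beta$, and setting $z=0$ gives $\pi_l$.

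\medskip\noindent\emph{Step 4: From partitions to $\Theta$.}
An admissible constant lies in the convex hull of $r(\Theta)$, so it equals $\Psi_{\pi,0}$ for some $\pi$. This settles (a) if $\Psi$ is a.e.\ constant. By continuity it also settles (b) if $\Psi$ is constant on step functions. Otherwise, in case (a), use the partition into singletons. Then \eqref{eq:cells} is \eqref{eq:QB}.

In case (b), $\Psi$ is nonconstant on some partition and on all its refinements. By continuity, $\Psi(q)=E(-q/2)$ holds for every $q$ on each of them. By uniqueness, $\beta$ is common to these partitions, and $\pi_l$ and $\pi_lr_l$ are additive under refinement. So the $\pi_l$ define a finitely additive probability on the Borel sets. By the Riesz representation theorem, it integrates continuous functions in the same way as some Borel probability $\pi$. Approximate a continuous $Q$ uniformly by step functions on refinements whose mesh tends to zero. Since $r_l\in\mathcal R_l$ and $r$ is uniformly continuous, $\Psi(Q)=\Psi_{\pi,\beta}(Q)$.

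\medskip\noindent\emph{Step 5: $\beta\le1$.}
Since $E$ is nonconstant, two cells of positive mass have different values $r_l$. After refining the partition in case (b), we can therefore arrange that $\pi_1,\pi_2>0$ and that some affine function $\ell$ has $\ell(r)\ge1$ on $\Theta_1$ and $\ell(r)\le0$ on $\Theta_2$.

Suppose $\beta>1$. Choose $\rho\in(0,1)$ and $\gamma$ with $2/(1+\rho)<\gamma<\beta$. Use the line model with $u_1'u_2=\rho$ and all other pairs orthogonal, and take $f_{nj},h_{nj}$ from Step 2. Now replace $r$ and $E$ by their images under $\ell$, and transform $h_{nj}$, $h_j$ and $r_j$ accordingly. Define
\[
J_{n1}=h_{n1}-r_2f_{n1}\ge f_{n1},\qquad J_{n2}=r_1f_{n2}-h_{n2}\ge f_{n2}.
\]

Consider the cubes $[1,2]^s+(l,l',0,\dots,0)$, for integers $l,l'\ge0$ with $|l-l'|\le2$. On these cubes $x_1-x_2$ is bounded. So the density of $z$ under $\mu=0$ is at least
\[
c(1+l)^{-1}e^{-(z_1+z_2)/(1+\rho)}\ge c\,e^{-\gamma l}.
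\]
The cubes have disjoint interiors. By \eqref{eq:stein} there is thus a point $y_n\in[1,2]^s$ such that, at all the points $y_n+(l,l',0,\dots,0)$,
\begin{equation}\label{eq:grid}
|G_n-EF_n|\le Ce^{\gamma l/2}F_n^{1/2}.
\end{equation}

Use the variables $a_j=e^{\beta z_j}$. By \eqref{eq:cells},
\[
M\cdot(G_n-EF_n)=\sum_{i,j}\pi_ia_i\,(h_{nj}-r_if_{nj}).
\]
The terms that involve both $a_1$ and $a_2$ are $\pi_2a_2J_{n1}-\pi_1a_1J_{n2}$. Taking a divided difference of order two in $a_1$ and order one in $a_2$ therefore leaves $\pi_2$ times the second divided difference of $J_{n1}$. The symmetric statement holds for $J_{n2}$.

For $i=1,2$, let $\sigma^i_l$ be the slope of $J_{ni}$, as a function of $a_i$, between $z_i=y_{ni}+l$ and $z_i=y_{ni}+l+1$. Put $S_l=1+\max\{|\sigma^i_m|:m\le l,\ i=1,2\}$. By Step 2, $S_0\le C$. At the grid points with both indices in $\{l,l+1,l+2\}$ we have $M\le Ce^{\beta l}$ and $F_n\le Ce^{\beta l}S_{l+1}$, and the gaps in $a_1$ and $a_2$ are of order $e^{\beta l}$. So \eqref{eq:grid} gives
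\[
|\sigma^i_{l+1}-\sigma^i_l|\le Ce^{-(\beta-\gamma)l/2}S_{l+1}^{1/2}.
\]
It follows that $S_{l+1}^{1/2}-S_l^{1/2}\le Ce^{-(\beta-\gamma)l/2}$, so $S_l\le C$ for all $l$ and $n$. For fixed $n$, $J_{n1}$ grows at most exponentially in $\sqrt{z_1}$, so $\sigma^1_l\to0$ as $l\to\infty$. Summing the increments from $l$ to infinity gives
\[
|\sigma^1_l|\le Ce^{-(\beta-\gamma)l/2}\quad\text{for all $l$ and $n$.}
\]

Now let $n\to\infty$. By \eqref{eq:add} and the same divided differences, $J_1=h_1-r_2f_1$ is affine in $a_1$. By the last bound its slope is zero. So $f_1\le J_1$ is bounded on $[0,\infty)$, and hence constant, and then $h_1$ is constant too. By \eqref{eq:add}, $E$ does not depend on $z_1$. This contradicts \eqref{eq:cells}, in which $\pi_1,\pi_2>0$ and $r_1\ne r_2$. $\Box$

\paragraph{Proof of Theorem \ref{thm:one}}
Use $g$ as the coordinate. Transform each $g_j$ linearly so that $\Sigma_{jj}=I$ and $\Xi_j=\Xi(\theta_j)$ is diagonal. In case (a) we may rescale so that every $\Xi_j=I$. Put $q_j=g_j'\Xi_jg_j$. Discarding a null set of covariances, assume that all blocks $\Sigma_{ij}$ are invertible.

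Let $K$ be the compact group of block-diagonal linear maps that preserve every $q_j$. The weights $w_j$ are affine functions of $\delta$ and are $K$-invariant. By Lemma \ref{lem:stein}, $w_j=\lim_nF_{nj}/F_n$ a.e.

\medskip\noindent\emph{Step 1: The sets where the weights are positive.}
Along $U_j$, $F_{nj}$ is constant and $F_n$ is log-convex. So for fixed $v\in U_j$ and $t\in(0,1)$,
\[
w_j(g+tv)\ge w_j(g)^{1-t}w_j(g+v)^t\quad\text{for a.e.\ }g .
\]
For $\varepsilon\ge0$, let $A_j^\varepsilon$ be the set of Lebesgue density points of $\{w_j>\varepsilon\}$, and write $A_j=A_j^0$. By the inequality, $A_j^\varepsilon$ meets every line with direction in $U_j$ in an interval. The set is $K$-invariant, so the same holds for directions in $KU_j$. These directions span $\R^{sk}$, because $K$ contains the sign change of each block and the $\Sigma_{lj}$ are invertible.

Choose a basis from $KU_j$. Any $g\in A_j$ is a density point of $\bigcup_{\varepsilon>0}A_j^\varepsilon$. So $g$ is interior to a small parallelepiped, with edges along this basis, whose vertices all lie in one $A_j^\varepsilon$ with $\varepsilon>0$. The whole parallelepiped then lies in $A_j^\varepsilon$. Thus $A_j$ is open, and $\log w_j$ is locally essentially bounded on it. Off $A_j$ we have $w_j=0$ a.e. By full support, $A_j$ is nonempty.

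\medskip\noindent\emph{Step 2: Log odds are affine in the objective.}
Fix $i\ne j$. On $A_i\cap A_j$ we have $\log(w_i/w_j)=\lim_n(\log F_{ni}-\log F_{nj})$ a.e. Its mixed differences in directions $u\in U_i$ and $v\in U_j$ therefore vanish, and so do the corresponding distributional derivatives. Write $\log(w_i/w_j)=\psi(q)$. Where all $g_l\neq0$, the chain rule gives
\[
2\sum_{l,m}\psi_{lm}\,(\Sigma_{il}\Xi_lg_l)(\Sigma_{jm}\Xi_mg_m)'+\sum_l\psi_l\,\Sigma_{il}\Xi_l\Sigma_{lj}=0 .
\]
In polar coordinates $g_l=\sqrt{q_l}\,\omega_l$, the left side is a distribution in $q$ that depends smoothly on $\omega$. It thus vanishes for every $\omega$.

For $l\ne m$, take the part that is odd in both $\omega_l$ and $\omega_m$:
\[
\psi_{lm}\big[(\Sigma_{il}\Xi_lg_l)(\Sigma_{jm}\Xi_mg_m)'+(\Sigma_{im}\Xi_mg_m)(\Sigma_{jl}\Xi_lg_l)'\big]=0 .
\]
Since $k\ge2$, we can make $\Sigma_{il}\Xi_l\omega_l$ and $\Sigma_{im}\Xi_m\omega_m$ linearly independent. The bracket is then nonzero, so $\psi_{lm}=0$. Comparing two nonparallel values of $\omega_l$ now gives $\psi_{ll}=0$.

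The sets $\{g_l=0\}$ have codimension at least two, so removing them disconnects no connected open set. Hence on each component of $A_i\cap A_j$, a.e.,
\begin{equation}\label{eq:affine}
\log(w_i/w_j)=b_0+\sum_lb_lq_l,\qquad\text{where}\quad\sum_lb_l\,\Sigma_{il}\Xi_l\Sigma_{lj}=0 .
\end{equation}

\medskip\noindent\emph{Step 3: The weights are positive everywhere.}
Fix $i$ and a nonzero $v\in U_i$. A line parallel to $v$ meets $A_i$ in an open interval $I$. I claim that, for each $j\ne i$, $I$ is contained in $A_j$ or disjoint from it. Let $g\in I\cap A_j$ and $g'\in I$, and write $g=tg'+(1-t)g''$ with $g''\in I$ and $t\in(0,1)$. The ratio $F_{nj}/F_{ni}$ is log-convex along $v$. So $o=w_j/w_i$ satisfies
\[
0<o(g+y)\le o(g'+y)^t\,o(g''+y)^{1-t}<\infty
\]
for almost all small $y$. Thus $g'\in A_j$, as claimed.

By \eqref{eq:affine}, on almost every such line the function $1/w_i=\sum_jw_j/w_i$ agrees a.e.\ on $I$ with a finite sum of exponentials of quadratics. Off $I$, $w_i=0$ a.e. So $w_i$ jumps at each finite endpoint of $I$. By Lemma \ref{lem:jump}, on almost every line these endpoints lie in $\bigcup_jN_j$.

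Let $\chi$ be the indicator of $A_i$. I use the slicing theorem (Ambrosio et al.\ 2000, Section 3.11). It states that, for a unit vector $u$, the variation $|D_u\chi|$ is the integral, over lines parallel to $u$, of the variations of the restrictions of $\chi$ to those lines. Along a spanning set of directions $\chi$ has at most two jumps per line. So its gradient is a locally finite measure $D\chi=\nu\,|D\chi|$, with $\|\nu\|=1$.

Let $u$ be any vector whose blocks are all nonzero. Work in coordinates in which $K$ acts orthogonally. Since $\chi$ is $K$-invariant,
\[
|D\chi|(\{\nu'u=0\})=|D\chi|(\{(\kappa\nu)'u=0\})\quad\text{for all }\kappa\in K .
\]
For fixed $\nu\ne0$, the set of $\kappa$ with $(\kappa\nu)'u=0$ has Haar measure zero, because $k\ge2$. Averaging over $\kappa$ gives $|D\chi|(\{\nu'u=0\})=0$. So $|D\chi|$ and $|D_u\chi|$ have the same null sets.

Apply this first to a nonzero $u\in U_j$. The set $N_j$ is a null union of lines parallel to $u$. Slicing gives $|D_u\chi|(N_j)=0$, and hence $|D\chi|(N_j)=0$. But slicing also shows that $|D_v\chi|$ is concentrated on $\bigcup_jN_j$. Thus $D_v\chi=0$. Applying the same fact to $u=v$ gives $D\chi=0$. Therefore $A_i=\R^{sk}$.

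\medskip\noindent\emph{Step 4: Generic covariances.}
Now \eqref{eq:affine} holds globally. So $w_i\propto\pi_i\exp(\frac12\sum_lB_{il}q_l)$, where we may normalize $B_{ll}=0$, and
\begin{equation}\label{eq:system}
\sum_l(B_{il}-B_{jl})\,\Sigma_{il}\Xi_l\Sigma_{lj}=0\qquad(i\ne j).
\end{equation}
Call a solution \emph{standard} if $B_{il}=\beta1\{i\ne l\}$ for some real $\beta$ in case (a), or if $B=0$ in case (b). Standard matrices always solve \eqref{eq:system}. Having no other solution is a maximal-rank condition on a matrix whose entries are polynomial in the off-diagonal blocks. It therefore holds a.e.\ as soon as it holds for one choice of blocks, which need not make $\Sigma$ positive definite. I find such a choice by induction on $s$. In case (b), order the points so that $\Xi_1$ is not a multiple of $I$.

For $s=2$ the system reads $B_{21}\Xi_1\Sigma_{12}=B_{12}\Sigma_{12}\Xi_2$. If all entries of $\Sigma_{12}$ equal one, only standard solutions exist.

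For $s\ge3$, choose the blocks among the first $s-1$ points so that the claim holds for them, and so that the matrix $Z$ with entries $Z_{lj}=(\Sigma_{lj})_{12}$, $l,j<s$, is invertible. Both properties hold a.e., since $Z$ has zero diagonal and unrestricted off-diagonal entries. Put $\Sigma_{sl}=\varepsilon\Xi_l^{-1}$ for $l<s$. After division by $\varepsilon$, equation $(s,j)$ becomes
\[
\sum_{l<s}(B_{sl}-B_{jl})\Sigma_{lj}=B_{js}\,\Xi_s\Xi_j^{-1}.
\]
Consider this rescaled system at $\varepsilon=0$. Its equations for $i,j<s$ are those of the smaller problem. After subtracting a standard solution, we may thus assume $B_{jl}=0$ for $j,l<s$. The right side above is diagonal, so the $(1,2)$ entries give $\sum_lB_{sl}Z_{lj}=0$ for all $j<s$. Hence $B_{sl}=0$, and then $B_{js}=0$. The rank cannot fall for small $\varepsilon\neq0$, which completes the induction.

This proves (b). In case (a) it gives $w_i\propto\pi_ie^{-\beta q_i/2}$. The function $\log(w_2/w_1)=\text{const}+\beta(q_1-q_2)/2$ is convex along $U_1$. Along $U_1$ the quadratic part of $q_1-q_2$ is $\|a\|^2-\|\Sigma_{21}a\|^2$, which is positive for $a\ne0$. So $\beta\ge0$.

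\medskip\noindent\emph{Step 5: $\beta\le s/(s-1)$.}
The diagonal blocks of $\Sigma^{-1}$ are at least $I$. Averaging over sign changes of the blocks, we find a vector $y$ with $\|y_l\|=1$ for all $l$ and $T:=y'\Sigma^{-1}y\ge s$. Suppose $\beta>s/(s-1)$, so that $\beta(T-1)>T$. Put
\[
M_j=\pi_j\exp\{\beta(g'\Sigma^{-1}g-q_j)/2\},\quad M=\sum_jM_j,\quad \alpha_j=F_{nj}/M_j,\quad\alpha=F_n/M .
\]
Then $w_j=M_j/M$, and $\alpha_j$ is $U_j$-invariant. Since the target is rich, for each $j$ the integrand in \eqref{eq:stein} is at least
\[
c\,\varphi F_n\,(w_j-F_{nj}/F_n)^2=c\,\varphi Mw_j^2\,\frac{(\alpha-\alpha_j)^2}{\alpha}\ge c\,\varphi Mw_j^2\,(\sqrt\alpha-\sqrt{\alpha_j})^2 .
\]

Write $y=v_1+\dots+v_s$ with $v_j\in U_j$. Starting from $g^{(0)}$ in the unit ball, define $g^{(1)},g^{(2)},\dots$ by adding $v_1,\dots,v_s$ in cyclic order. Then $g^{(t)}=(t/s)y+O(1)$. The corresponding translates of the unit ball have bounded overlap. So $g^{(0)}$ can be chosen such that the integrand is at most $C4^{-n}$ at every $g^{(t)}$. At $g^{(t)}$,
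\[
\log(\varphi Mw_j^2)=\{\beta(T-1)-T\}\,\frac{t^2}{2s^2}+O(1+t).
\]
Each step leaves one $\alpha_j$ unchanged. Hence
\[
\Big|\sqrt{\alpha(g^{(t+1)})}-\sqrt{\alpha(g^{(t)})}\Big|\le C2^{-n}e^{-ct^2}.
\]
For fixed $n$, $\alpha(g^{(t)})\to0$, because $\log F_n$ grows at most linearly in $t$ while $\log M$ grows quadratically. So $\alpha(g^{(0)})\le C4^{-n}$. For large $n$ this contradicts $F_n\ge1$. $\Box$

\paragraph{Proof of Theorem \ref{thm:bag}}
Normalize $\Sigma_{jj}=I$, and define $\Xi_j$ and $q_j$ as above. The weights of $\delta^B_\tau$ are $w_j(g)=\Pr(g+\tau\zeta\in\mathcal C_j)$, where $\mathcal C_j=\{q_j=\min_lq_l\}$. They are positive and continuous.

Suppose $\delta_\tau^B$ is admissible on a nonempty subset of $\Gamma$. The proof of Lemma \ref{lem:stein} applies with any $\gamma_0$ in that subset, and bounds $F_n$ below by the likelihood ratio at $\gamma_0$. So $w_j=\lim_nF_{nj}/F_n$ a.e. By continuity, $\psi=\log(w_1/w_2)$ satisfies
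\begin{equation}\label{eq:rect}
\psi(g+u+v)-\psi(g+u)-\psi(g+v)+\psi(g)=0
\end{equation}
for all $g$, all $u\in U_1$ and all $v\in U_2$.

Measure distance in the norm $(g'\Sigma^{-1}g)^{1/2}$. Each $\mathcal C_j$ is a cone equal to the closure of its interior. Gaussian large deviation bounds thus give $-2\tau^2t^{-2}\log w_j(tg)\to\operatorname{dist}(g,\mathcal C_j)^2$ as $t\to\infty$. So \eqref{eq:rect} also holds for $\operatorname{dist}(\cdot,\mathcal C_2)^2-\operatorname{dist}(\cdot,\mathcal C_1)^2$.

Take $g$ with $0<q_1=q_2<q_l$ for all $l>2$. Near $g$, the common boundary of $\mathcal C_1$ and $\mathcal C_2$ is a smooth hypersurface, with a smooth signed distance function $\sigma$. On the $\mathcal C_1$ side, \eqref{eq:rect} gives $\partial_u\partial_v(\sigma^2)=0$. Passing to the boundary gives $\partial_u\sigma(g)\,\partial_v\sigma(g)=0$. So the differential of $q_1-q_2$ at $g$ vanishes on $U_1$ or on $U_2$. That is,
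\[
\Xi_1g_1=\Sigma_{12}\Xi_2g_2\qquad\text{or}\qquad\Xi_2g_2=\Sigma_{21}\Xi_1g_1 .
\]
Since $\Sigma$ is nonsingular, $\Sigma_{12}$ has operator norm less than one. The first alternative thus implies $\|\Xi_1g_1\|<\|\Xi_2g_2\|$, and the second implies the reverse inequality. Replacing $g_2$ by $-g_2$ leaves these norms unchanged, so the same alternative holds at both points. This forces $g_1=0$ or $g_2=0$, a contradiction. $\Box$

\paragraph{Proof of Proposition \ref{prop:QB}}
Let $\beta<1$. Draw $\theta\sim\pi$, and then draw $\mu$ from the centered isotropic normal distribution on $V_\theta$ with variance $\beta/(1-\beta)$. All $V_\theta$ have the same dimension, so the posterior for $\theta$ is proportional to $e^{-\beta Q(\theta)/2}d\pi(\theta)$. Thus $\Psi_{\pi,\beta}(Q)$ is the a.e.\ unique Bayes rule for a proper prior, and is admissible.

Now let $\beta=1$ in a step model. For $S\subseteq\{1,\dots,s\}$, let $\Pi_S$ be the orthogonal projection on $\bigcap_{j\in S}V_j$, with $\Pi_\emptyset=I$. Let $d_S(x)=\|x-\Pi_Sx\|$. By equivalence of norms, there is a constant $b$ with $d_{S\cup S'}\le b(d_S+d_{S'})$ for all $S,S'$. Put $t_0=0$ and $t_{l+1}=t_l+2b^2(1+t_l)+1$, and define
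\[
H(\mu)=\max_S\big\{\|\Pi_S\mu\|^2+t_{|S|}\big\}=\|\mu\|^2+\max_S\big\{t_{|S|}-d_S(\mu)^2\big\}.
\]
The set $\mathcal B=\{H\le1+t_s\}$ is bounded and contains the unit ball.

Suppose $d_S(\mu)\le1$. Any maximizer $S'$ has $d_{S'}(\mu)^2\le t_{|S'|}$, by comparison with the empty set. It must contain $S$, since otherwise $S\cup S'$ would give a larger value. The same holds at $\Pi_S\mu$, and $\Pi_{S'}\Pi_S=\Pi_{S'}$ for $S'\supseteq S$. Hence
\begin{equation}\label{eq:cyl}
d_S(\mu)\le1\quad\Longrightarrow\quad H(\mu)=H(\Pi_S\mu).
\end{equation}

For $R\ge1$, let $\lambda_R$ be the finite measure that draws $\theta\sim\pi$ and gives $\mu$ Lebesgue measure on $V_\theta\cap R\mathcal B$. Let $Q_j$ be the value of $Q$ on $\Theta_j$. Up to the factor $(2\pi)^{-k/2}$, the integrated likelihood of $\theta\in\Theta_j$ is $e^{-Q_j(x)/2}c_j(x)$, where
\[
c_j(x)=\Pr\{\Pi_{\{j\}}(x+\xi)\in R\mathcal B\},\qquad\xi\sim N(0,I_d).
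\]
If every $c_j(x)$ is replaced by $c_i(x)$, for an index $i$ minimizing $Q_i(x)$, then $\Psi_{\pi,1}$ minimizes the posterior loss. The loss is bounded. So the $\lambda_R$-integrated risk of $\Psi_{\pi,1}$ exceeds the minimum by at most
\[
C\sum_{i<j}\int|c_i-c_j|\,e^{-\max(Q_i,Q_j)/2}\,dx .
\]
For $S=\{i,j\}$ we have $\max(Q_i,Q_j)\ge c\,d_S^2$. Projecting on $V_i$ or on $V_j$ leaves the image under $\Pi_S$ unchanged and does not increase $d_S$. By \eqref{eq:cyl} and the boundedness of $\mathcal B$,
\[
|c_i(x)-c_j(x)|\le\Pr\{d_S(x+\xi)>R,\ \|\Pi_S(x+\xi)\|\le CR\}.
\]
Integrating separately over the range of $\Pi_S$ and its orthogonal complement bounds the excess risk by $CR^de^{-cR^2}$. This tends to zero as $R\to\infty$.

If some estimator dominated $\Psi_{\pi,1}(Q)$, the average of the two would have strictly smaller risk than $\Psi_{\pi,1}(Q)$ at every parameter value, by strict convexity of the loss. Its $\lambda_R$-integrated gain would be positive and nondecreasing in $R$. This contradicts the bound just obtained. $\Box$

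\end{document}
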